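# Bayesian Networks of Bounded In-Degree: Exponential Sample Lower Bounds for Least-Squares Parametrization, and a Matching Structural Measure in the Decomposable Case

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gelly and Teytaud proposed fitting a bayesian network by least squares on the joint law, and recommended this for estimating the probabilities of large events. We study how many examples the global minimizer needs to be accurate in total variation, for $a$ fully observed binary variables and a correct structure $G$. Let $\kappa(G)$ be the maximum of $\|Q\|_\infty/\|Q\|_2^2$ over the laws represented by $G$. For bounded in-degree, large $a$ and a small enough fixed accuracy, $\kappa(G)/3$ examples are necessary. If moreover $G$ has no v-structure, $\kappa(G)\,a^{O(1)}$ examples suffice. The measure $\kappa$ has order $((1+\sqrt2)/2)^a$ for the empty graph, $(5/4)^a$ for the chain and $2^{a/2}$ for naive Bayes, which is its largest possible order. In contrast, we construct a polytree with one v-structure and $2a$ parameters that needs $\Theta(2^a/\epsilon^2)$ examples for small accuracy $\epsilon$, as many as the complete graph.

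**RÉSUMÉ.** Nous étudions, en variation totale, l'ajustement par moindres carrés d'un réseau bayésien binaire, entièrement observé et de structure correcte. À degré entrant borné et à précision fixée assez petite, il faut un nombre exponentiel d'exemples. Sans v-structure, une mesure $\kappa(G)$ donne ce nombre à un facteur polynomial près. Une seule v-structure peut rendre le problème aussi coûteux que pour le graphe complet.

**KEYWORDS:** bayesian networks, least squares, sample complexity, decomposable models.

## 1. Introduction

The parameters of a bayesian network are usually set to observed frequencies. (Gelly *et al.,* 2006) choose instead the represented law $Q$ that is closest to the empirical law in $L^2$. They prove consistency for the $L^2$ loss, with bounds depending on the number $R$ of parameters and on the entropy $H$ of their distribution among the nodes. They advocate the method for macroscopic quantities, such as an overall probability of failure, on the basis of the inequality $|E_Pf-E_Qf|\le\|P-Q\|_2\|f\|_2$.

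For the indicator of a large event on $a$ binary variables, however, $\|f\|_2$ has order $2^{a/2}$. This argument therefore certifies nothing before about $2^a$ examples. One could hope that the loss comes from the analysis, and that sparse networks admit a polynomial guarantee.

We show how far the guarantee can be improved for networks of bounded in-degree:

– it can never be made polynomial;

– without v-structures, its best exponential rate is given by a new structural measure, which $R$ and $H$ do not determine;

– for one sparse network with a single v-structure, the factor $2^a$ cannot be improved at all.

Section 2 summarizes the results and section 3 relates them to earlier work. Section 4 gives the definitions and the classical tools. Section 5 proves the three theorems, and section 6 applies them to particular structures.

## 2. Overview of results

Throughout, the variables are binary and observed, and the true law $P$ is represented by the structure $G$. A *fit* is a global minimizer of the least-squares criterion. Let $n^*(G,\epsilon)$ be the least $n_0$ with the following property: for every such $P$ and every $n\ge n_0$, with probability at least $3/4$, all fits to $n$ examples are within total variation $\epsilon$ of $P$. Define

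$$\kappa(G)=\max_{Q\text{ represented by }G}\ \frac{\max_xQ(x)}{\sum_xQ(x)^2}.$$

Like the score of Gelly and Teytaud, it is constant on Markov-equivalent structures.

Fix a bound $d$ on the in-degree and an accuracy $\epsilon<2^{-d}/10$. For large $a$, theorem 1 gives $n^*>\kappa(G)/3$. Theorem 2, the main result, matches this up to a polynomial factor for every such structure without v-structure. Theorem 3 shows that this last hypothesis cannot be removed. For small fixed $\epsilon$ we obtain:

| Structure | $R$ | $n^*$, up to factors polynomial in $a$ |
|---|---|---|
| Empty graph | $a$ | $((1+\sqrt2)/2)^a\approx1.207^a$ |
| Chain | $2a-1$ | $1.25^a$ |
| Naive Bayes | $2a-1$ | $2^{a/2}\approx1.414^a$ |
| Polytree of theorem 3 | $2a$ | $2^a$ |

The chain and naive Bayes have the same $R$ and the same $H$, yet their requirements differ exponentially. In the last line, the error already appears in the marginal law of two adjacent variables.

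## 3. Parameter learning in bayesian networks

### 3.1. *Frequency estimates*

Polynomial sample bounds for a fixed structure are given in (Dasgupta, 1997). Estimates based on frequencies reach total variation $\epsilon$ with $O(2^da\log(2^da)/\epsilon^2)$ examples (Canonne *et al.,* 2017; Bhattacharyya *et al.,* 2020). The exponential costs above are thus due to the criterion alone.

### 3.2. *Other criteria*

The closest work is (Gelly *et al.,* 2006). Its theorems concern the $L^2$ loss, and ours do not contradict them.

In statistics the same estimator is called L2E (Scott, 2001), and it belongs to the density power divergence family of (Basu *et al.,* 1998). Its asymptotic efficiency in normal models is known to decrease with the dimension. It is also well known that quadratic criteria can reward spikes on observations, and that they are poor guides to total variation; on the latter point see (Devroye *et al.,* 2001). In a similar spirit to ours, (Koehler *et al.,* 2023) relate the inefficiency of score matching to isoperimetric constants.

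We know of no earlier lower bound, or matching upper bound, relating the total variation error of least squares to the graph. Lemmas 1 and 2 below are classical in substance. The first is a relative deviation bound of Vapnik–Chervonenkis type, and the second collects standard properties of decomposable models (Lauritzen, 1996).

## 4. Problem definition and notations

### 4.1. *Notations*

Let $\mathcal X=\{0,1\}^a$. The nodes of the acyclic graph $G$ are numbered so that parents precede children. Node $i$ has parent set $K_i$ and *family* $F_i=K_i\cup\{i\}$. Put $d=\max_i|K_i|$ and $R=\sum_i2^{|K_i|}$. A *v-structure* consists of two non-adjacent parents of the same node.

Let $\mathcal B(G)$ be the compact set of laws $\prod_iQ(x_i|x_{K_i})$. Let $\mathcal C$ be the set of functions $\prod_if_i(x_{F_i})$ with $f_i\ge0$. It contains $\mathcal B(G)$ and is closed under products.

Write $[x]_S=\{y:y_S=x_S\}$. A *cell* is a set $[x]_{F_i}$; there are $N=2R$ cells. A *block* is a cell or a set $[x]_{K_i}$, the latter being a disjoint union of two cells.

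For a function $f$ on $\mathcal X$, we write $f(E)=\sum_{x\in E}f(x)$. The euclidean norm is $\|f\|$, and $\|f\|_E=\|f1_E\|$. Constants in $O(\cdot)$ are absolute in sections 4 and 5.

Let $\hat P$ be the empirical law of $n$ independent examples from $P\in\mathcal B(G)$, and let $\nu=\hat P-P$. A fit minimizes $\|Q-\hat P\|$ over $\mathcal B(G)$. Equivalently, it minimizes

$$\hat L(Q)=\|Q\|^2-2\langle Q,\hat P\rangle,$$

which is the criterion of Gelly and Teytaud minus 1.

The total variation is $TV(P,Q)=\max_E|P(E)-Q(E)|$. For $E\subseteq E'$ with $P(E'),Q(E')>0$,

$$TV(P,Q)\ge P(E')\,\big|P(E|E')-Q(E|E')\big|.\qquad[1]$$

Indeed, $1_E-Q(E|E')1_{E'}$ has mean zero under $Q$ and takes its values in an interval of length 1.

Finally, put $\lambda=\max_p\,p/(p^2+(1-p)^2)=(1+\sqrt2)/2$. The empty graph has $\kappa=\lambda^a$. Every $\mathcal B(G)$ contains the product laws, and every law satisfies $\|Q\|_\infty\le\|Q\|$ and $\|Q\|\ge2^{-a/2}$. Hence

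$$\lambda^a\le\kappa(G)\le2^{a/2}.\qquad[2]$$

### 4.2. *Preliminary lemmas and propositions*

**Proposition A.** *For every $G$, $n^*(G,\epsilon)\le\lceil4\cdot2^a/\epsilon^2\rceil$.*

**Proof.** A fit satisfies $\|Q-\hat P\|\le\|\nu\|$. Thus $\|Q-P\|\le2\|\nu\|$ and $TV(P,Q)\le2^{a/2}\|\nu\|$. Since $E\|\nu\|^2\le1/n$, we have $\|\nu\|\le2/\sqrt n$ with probability at least $3/4$. ∎

**Lemma 1.** *For any $G$ and $\delta\in(0,1)$ there is $D=O(aR+\ln(1/\delta))$ such that, with probability at least $1-\delta$,*

$$|\langle g,\nu\rangle|\le\sqrt{\frac{D\|g\|_\infty}{n}\langle g,P\rangle}+\frac{D\|g\|_\infty}{n}$$

*for all $g=f1_E$, where $f\in\mathcal C$ and $E$ is a union of cells.*

**Proof.** For $t>0$, the set $\{g>t\}$ is the intersection of $E$, of the complement of a union of cells (those where a factor vanishes), and of a set $\{x:\sum_iw([x]_{F_i})>\ln t\}$ with $w\in\mathbb R^N$. Sets of the last kind have VC dimension at most $N+1$. By Sauer's lemma there are at most $4^N(2^a+1)^{N+1}=e^{O(aR)}$ level sets in all.

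Bernstein's inequality and a union bound give $|\nu(S)|\le\sqrt{DP(S)/n}+D/n$ for all these sets $S$. Integrate over $t\in(0,\|g\|_\infty)$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Suppose that $G$ has no v-structure, and let $f\in\mathcal C$ be nonzero.*

*(i) We have $f/f(\mathcal X)\in\mathcal B(G)$. If all cells containing $x$ have positive $f$-mass, then*

$$f(x)=\prod_{i\ge1}f([x]_{F_i})\Big/\prod_{i\ge2}f([x]_{K_i}).$$

*(ii) The families are the vertices of a tree with the following property. For each edge $\{F,F'\}$, the variables on its two sides are independent under $f/f(\mathcal X)$ given the variables of $F\cap F'$.*

**Proof.** For $i\ge2$, let $j(i)$ be the last parent of $i$, or 1 if there is none. The other parents of $i$ precede $j(i)$ and are adjacent to it, so $K_i\subseteq F_{j(i)}$.

For $i=a,\dots,2$ in turn, write the $i$-th factor as a conditional probability times a function of $x_{K_i}$, and absorb this function in the factor $j(i)$. This proves that $f/f(\mathcal X)\in\mathcal B(G)$. The displayed formula is the factorization of this law.

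Since $F_i\cap(F_1\cup\dots\cup F_{i-1})=K_i\subseteq F_{j(i)}$, the edges $\{F_i,F_{j(i)}\}$ form a junction tree. The two sides of an edge share only the variables of $F\cap F'$, and $f$ is the product of a function of each side. This gives (ii). ∎

## 5. Sample complexity results

### 5.1. *Lower bound based on $\kappa$*

**Theorem 1.** *Let $a$ exceed an absolute constant, and let $G$ be any structure with $R\le e^{a/200}$. Let $P$ be uniform and $1\le n\le\kappa(G)/3$. With probability at least $1-e^{-a}$, every fit $Q$ has a parameter $Q(x_i|x_{K_i})\ge0.6$, and $TV(P,Q)\ge2^{-d}/10$.*

**Proof.** Let $Q_*$ attain $\kappa=\kappa(G)$ and put $b=\|Q_*\|_\infty$. Then $b/\kappa=\|Q_*\|^2\ge2^{-a}$. The set $\mathcal B(G)$ is invariant under flipping coordinates, so we can place the mode of $Q_*$ at the first example. Therefore

$$\hat L(Q)\le\frac b\kappa-\frac{2b}n\le-\frac{5b}{3n}.$$

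Apply lemma 1 with $\delta=e^{-a}$. Since $\langle Q,P\rangle=2^{-a}\le b/(3n)$,

$$\frac{5b}{3n}\le2\langle Q,\hat P\rangle\le3\cdot2^{-a}+\frac{3D\|Q\|_\infty}n\le\frac bn+\frac{3D\|Q\|_\infty}n.$$

With [2], this gives $\|Q\|_\infty\ge2b/(9D)\ge2(\lambda/2)^a/(9D)$.

Now $D=O(ae^{a/200})$ and $\ln(\lambda/1.2)>0.0059>1/200$. Hence $\|Q\|_\infty\ge0.6^a$ for large $a$, and one of the $a$ factors of $Q$ at its mode is at least $0.6$. The corresponding true parameter is $1/2$, and its parent configuration has $P$-probability at least $2^{-d}$. We conclude by [1]. ∎

### 5.2. *Matching upper bound without v-structures*

#### 5.2.1. *Introduction*

The usual comparison $\hat L(Q)\le\hat L(P)$ is too weak here. Suppose that $P$ puts half its mass on a few atoms and spreads out the other half. Fitting the noise on the atoms gains about $1/n$, whereas a gross error on the diffuse half may cost only about $2^{-a}$. We will therefore compare the fit with a hybrid law, equal to $Q$ where $Q$ is concentrated and close to $P$ elsewhere.

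We also need to control a spike located in one cell by the mass located in another, possibly far away in the graph. This is the role of the next lemma.

#### 5.2.2. *Results*

**Lemma 3.** *If $G$ has no v-structure, then for every $Q\in\mathcal B(G)$ and all cells $u,v$,*

$$\|Q1_u\|_\infty\;Q(v)\le8N\kappa(G)\big(\|Q\|_u^2+\|Q\|_v^2\big).$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $G$ has no v-structure, $P\in\mathcal B(G)$, $\epsilon,\delta\in(0,1/2]$, and*

$$n\ge C\,\kappa(G)\,(R/\epsilon)^{61}\ln(1/\delta).$$

*Then, with probability at least $1-\delta$, every fit satisfies $TV(P,Q)\le\epsilon$.*

REMARK. — The degree of the polynomial has not been optimized. The point is that $\kappa(G)$ appears to the first power.

**Proof of lemma 3.** We may assume that the left-hand side is positive. Let $x$ maximize $Q$ on $u$. Consider the measure $\mu=Q^2\in\mathcal C$, and put $s^2=\mu(u)+\mu(v)$. We will build $h\in\mathcal C$ that keeps the spike at $x$ and part of the mass of $v$, and has norm $O(s)$.

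Let $F^0,\dots,F^m$ be the path from the family of $u$ to the family of $v$ in the tree of lemma 2. For $y\in v$ with $Q(y)>0$, write $x^t=[x]_{F^t}$ and $y^t=[y]_{F^t}$. Consider the conditions

$$(\mathrm A_t)\quad\mu(u|y^t)\,\mu(x^t)\le s^2,\qquad\qquad(\mathrm B_t)\quad\mu(v|x^t)\,\mu(y^t)\le s^2.$$

Conditions $(\mathrm A_0)$ and $(\mathrm B_m)$ hold because $x^0=u$ and $y^m=v$.

For $t<m$, put $S=F^t\cap F^{t+1}$. Lemma 2(ii) gives

$$\mu(v|x^t)=\mu(v|[x]_S)\le\frac{s^2}{\mu([x]_S)},\qquad\mu(u|y^{t+1})=\mu(u|[y]_S)\le\frac{s^2}{\mu([y]_S)}.$$

Also $y^t\subseteq[y]_S$ and $x^{t+1}\subseteq[x]_S$. Thus $(\mathrm B_t)$ holds if $\mu([y]_S)\le\mu([x]_S)$, and $(\mathrm A_{t+1})$ holds otherwise. At the first $t$ for which $(\mathrm B_t)$ holds, $(\mathrm A_t)$ therefore holds too.

These conditions depend on $y$ only through the cell $y^t$, and there are $N$ cells. So we can fix $t$ and a cell $z'$ of the family $F^t$ that satisfies both conditions and has $Q(v\cap z')\ge Q(v)/N$. Put

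$$z=x^t,\qquad\alpha=s/\sqrt{\mu(z)},\qquad\beta=s/\sqrt{\mu(z')}.$$

For both $\zeta=z$ and $\zeta=z'$ we have

$$\mu(u|\zeta)\le\alpha^2,\qquad\mu(v|\zeta)\le\beta^2.$$

Two of these four inequalities are $(\mathrm A_t)$ and $(\mathrm B_t)$. The other two follow from $\mu(u),\mu(v)\le s^2$.

Define

$$h=Q\cdot\max(1_u,\alpha)\cdot\max(1_v,\beta)\cdot\max(1_z/\beta,\,1_{z'}/\alpha).$$

Each new factor depends on a single family, so $h\in\mathcal C$. We have $h(x)\ge Q(x)$. We also have $h\ge Q$ on $v\cap z'$, whence $h(\mathcal X)\ge Q(v)/N$.

By lemma 2(ii), $u$ and $v$ are independent under $\mu$ given a cell of $F^t$. Bounding each squared maximum by the sum of the squares, we get

$$\|h\|^2\le2\alpha^2\cdot2\beta^2\left(\frac{\mu(z)}{\beta^2}+\frac{\mu(z')}{\alpha^2}\right)=8s^2.$$

Finally $h/h(\mathcal X)\in\mathcal B(G)$, so $\|h\|_\infty h(\mathcal X)\le\kappa(G)\|h\|^2$. The lemma follows. ∎

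**Proof of theorem 2.** Write $\kappa=\kappa(G)$ and put

$$T=2N/\epsilon,\qquad J=C_0T^7,\qquad\xi=J^{-4},$$

where $C_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ do not depend on $C_0$. Note that $a$, $N$ and $1/\epsilon$ are at most $T$. For $C$ large enough, the hypothesis gives

$$n\ge64\,T^3\kappa D/\xi^2.\qquad[3]$$

We work on the event of lemma 1 and fix a fit $Q$.

Among the cells of $Q$-mass at least $1/T$, let $v$ minimize $\|Q\|_v$, and put $s_0=\|Q\|_v>0$. Such cells exist, since the two cells of node 1 have total mass 1. By lemma 3, every union of cells $E$ with $\|Q\|_E\ge s_0$ satisfies $\|Q1_E\|_\infty\le16T^2\kappa\|Q\|_E^2$. For these sets, [3] gives

$$D\|Q1_E\|_\infty/n\le\xi^2\|Q\|_E^2.\qquad[4]$$

*Step 1: stationarity.* For a block $u$ and $|t|<1$, the law $Q(1+t1_u)/(1+tQ(u))$ belongs to $\mathcal B(G)$ by lemma 2. Differentiating the criterion at $t=0$ gives

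$$\langle Q1_u,Q-P\rangle=\Lambda\,Q(u)+\langle Q1_u,\nu\rangle,\qquad\text{where }\Lambda=\langle Q,Q-\hat P\rangle.\qquad[5]$$

For a block with $\|Q\|_u\ge s_0$, put $\rho(u)=\langle Q1_u,P\rangle/\|Q\|_u^2$. By [4], [5] and lemma 1,

$$|1-\rho(u)|\le|\Lambda|/\|Q\|_u^2+\xi\sqrt{\rho(u)}+\xi^2.$$

Using $\sqrt\rho\le1+|1-\rho|$ and $\xi\le1/2$, we deduce

$$|1-\rho(u)|\le2|\Lambda|/\|Q\|_u^2+3\xi.\qquad[6]$$

*Step 2: from blocks to points.* For $s\ge s_0$, let $E_s$ be the union of the cells $u$ with $\|Q\|_u<s$, and let $\eta(s)=2|\Lambda|/s^2+3\xi$. Suppose that $a\eta(s)\le1/2$. We claim that there is $\Phi\in\mathcal C$ with

$$\Phi=1+O(a\eta(s))\ \text{ everywhere},\qquad Q=P\Phi\ \text{ outside }E_s.\qquad[7]$$

For a block $u$, put $\tilde\rho(u)=\rho(u)$ if $\|Q\|_u\ge s$, and $\tilde\rho(u)=1$ otherwise. Define

$$\Phi(x)=\prod_{i\ge2}\tilde\rho([x]_{K_i})\Big/\prod_{i\ge1}\tilde\rho([x]_{F_i}).$$

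The estimate on $\Phi$ follows from [6]. If $x\notin E_s$, every block $u$ containing $x$ has $\|Q\|_u\ge s$, hence $\tilde\rho(u)=\rho(u)>0$. Applying lemma 2(i) to $Q^2$ and to $QP$, and dividing, gives $Q(x)/P(x)=\Phi(x)$.

*Step 3: the hybrid law.* It remains to show that $\Lambda$ is small. Put $\sigma=\max(s_0,\sqrt{|\Lambda|})$, $s=J\sigma$ and $E=E_s$. Then $v\subseteq E$ and $\eta(s)\le5/J^2$. So [7] holds with $\Phi=1+O(T/J^2)$.

Comparing the masses of $P$ and $Q$ outside $E$ gives

$$P(E)\ge Q(E)-O(T/J^2)\ge1/(2T).$$

Some cell $w\subseteq E$ therefore has $P(w)\ge1/(2T^2)$. Since $(P\Phi)(\mathcal X)=1+O(T/J^2)$, there is $t=O(T^3/J^2)$ such that

$$Q'=P\Phi\,(1+t1_w)$$

has total mass 1. By lemma 2, $Q'\in\mathcal B(G)$. Moreover $Q'=Q$ outside $E$, and $Q'=P\,(1+O(T^3/J^2))\le2P$ everywhere.

Put $\Delta=\|Q-P\|_E$ and $M=\|Q\|_E+\|P\|_E$. The optimality of $Q$ gives $\|Q-\hat P\|_E\le\|Q'-\hat P\|_E$, that is,

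$$\Delta^2\le\|Q'-P\|_E^2+2\langle(Q-Q')1_E,\nu\rangle.\qquad[8]$$

Lemma 3, applied to $P$ with $w$ as second cell, gives $\|P1_E\|_\infty\le32T^3\kappa M^2$. With [3] and [4], it follows that both $g=Q'1_E$ and $g=Q1_E$ satisfy $D\|g\|_\infty/n\le\xi^2M^2$. Both also satisfy $\langle g,P\rangle\le2M^2$.

By lemma 1, the last term of [8] is thus $O(\xi M^2)$, and so $\Delta=O(T^3/J^2)\,M$. On the other hand, $M\le\Delta+2\|Q\|_E\le\Delta+2\sqrt N\,J\sigma$. Hence

$$\Delta=O(T^4\sigma/J),$$

and in particular $\Delta\le\sigma$.

*Step 4: conclusion.* Apply [5] to the cell $v\subseteq E$. We have $\langle Q1_v,P\rangle\le s_0(s_0+\Delta)\le2\sigma^2$, so lemma 1 and [4] give $|\langle Q1_v,\nu\rangle|=O(\xi\sigma^2)$. Since $Q(v)\ge1/T$,

$$|\Lambda|\le T\big(s_0\Delta+O(\xi\sigma^2)\big)=O(T^5/J)\,\sigma^2.$$

This is less than $\sigma^2$, which forces $\sigma=s_0$. Thus $\eta(s_0)=O(T^5/J)$.

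Now use [7] with $s=s_0$. Outside $E_{s_0}$ we have $P=Q\,(1+O(T^6/J))$. By the choice of $v$, each cell forming $E_{s_0}$ has $Q$-mass less than $1/T$. Therefore

$$TV(P,Q)=\sum_x(Q(x)-P(x))_+\le N/T+O(T^6/J)\le\epsilon.\qquad∎$$

### 5.3. *Results with one v-structure*

Let $G^*$ have nodes $A,B,W,V,Y,Z_1,\dots,Z_{a-5}$ and edges

$$A\to W\leftarrow B,\qquad W\to V\to Y,\qquad W\to Z_j\quad(1\le j\le a-5).$$

It is a polytree with exactly one v-structure, and $R=2a$.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that, for all $a,n\ge n_0$, some $P\in\mathcal B(G^*)$ has the following property. With probability at least $1/3$, for every fit $Q$, the laws of $(V,Y)$ under $P$ and $Q$ are at total variation at least*

$$c\,\min\big(1,\sqrt{2^a/n}\big).$$

*For $n\ge2^a$, the law $P$ does not depend on $n$.*

The mechanism is as follows. The independence of $A$ and $B$ caps the mass of a small set that contains two large atoms. When these atoms are over-represented in the sample, the fit takes mass from rare atoms of the same set. This distorts a parameter that the rare atoms share with a diffuse half of the law, and that half is too small in $L^2$ to resist.

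**Proof.** Put $\tau=n^{-1/2}$ and $\gamma=J\max(\tau,2^{-a/2})$, where $J$ is now a large absolute constant. The constants in $O(\cdot)$ do not depend on $J$. Take $n_0$ large enough that $\gamma\le J^{-2}$.

*The law.* Under $P$, the bits $A$ and $B$ are independent and fair, and $W=1$ exactly when $A=B$.

– Given $W=0$, all $Z_j$ are 0, and $V=1$ with probability $\gamma$.

– Given $W=1$, the $Z_j$ are independent fair bits, and $V=1$.

– Given $V=0$, we have $Y=0$. Given $V=1$, we have $Y=y$ with probability $\phi_y$, where $\phi_0=3/4$ and $\phi_1=1/4$.

The support of $P$ within $\{W=0\}$ is a set $S$ of six points, which splits into three pairs. The pair $S_*$ has $V=0$, and its points have mass $(1-\gamma)/4$. For $y=0,1$, the pair $S_y$ has $V=1$ and $Y=y$, and its points have mass $\gamma\phi_y/4$. The remainder of $P$ has norm $\|P\|_{\{W=1\}}=O(2^{-a/2})$.

*The sample.* Consider the event

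$$\|\nu\|\le10\tau,\qquad|\nu(S_0)|,\,|\nu(S_1)|\le10\sqrt\gamma\,\tau,\qquad\hat P(S)\ge1/2+\tau/10.$$

By the inequalities of Markov and Chebyshev, the first two conditions fail with total probability at most $0.02$. The count $n\hat P(S)$ is binomial with parameter $1/2$, so the probability of the third tends to a limit greater than $0.42$. The event thus has probability at least $1/3$ for $n_0$ large. We work on it.

Let $Q$ be a fit and $r=Q-\hat P$. Then $\|r\|\le10\tau$ and $\|Q-P\|\le20\tau$. Consequently, for every set $E$,

$$\langle Q1_E,r\rangle=\langle P1_E,r\rangle+O(\tau^2).\qquad[9]$$

Put

$$g=Q(V=1|W=0),\qquad q_y=Q(Y=y|V=1),\qquad\pi=Q(A\ne B,\,W=0,\,Z=0).$$

The last event has eight points, so $\pi=1/2+O(\tau)$. Also $\pi gq_y=Q(S_y)=\gamma\phi_y/2+O(\tau)$. Since $\tau\le\gamma/J$, we obtain

$$g=\gamma\,(1+O(1/J)),\qquad q_y=\phi_y\,(1+O(1/J)).\qquad[10]$$

*The three residuals are nearly equal.* By [10], $q_1$ and $g$ lie in $(0,1)$. The derivatives of the criterion in these two parameters therefore vanish:

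$$\frac{\langle Q1_{V=1,Y=1},r\rangle}{q_1}=\frac{\langle Q1_{V=1,Y=0},r\rangle}{q_0},\qquad\frac{\langle Q1_{W=0,V=1},r\rangle}{g}=\frac{\langle Q1_{W=0,V=0},r\rangle}{1-g}.$$

Both $\tau^2$ and $2^{-a/2}\tau$ are at most $\gamma\tau/J$. So [9] gives

$$\langle Q1_{V=1,Y=y},r\rangle=\tfrac\gamma4\,\phi_y\,r(S_y)+O(\gamma\tau/J),$$

$$\langle Q1_{W=0,V=1},r\rangle=\tfrac\gamma4\big(\phi_0r(S_0)+\phi_1r(S_1)\big)+O(\gamma\tau/J),$$

$$\langle Q1_{W=0,V=0},r\rangle=\tfrac{1-\gamma}4\,r(S_*)+O(\gamma\tau/J).$$

The numbers $r(S_*)$, $r(S_0)$ and $r(S_1)$ are $O(\tau)$. Substituting and using [10], we get

$$r(S_0)=r(S_1)+O(\tau/J),\qquad r(S_*)=r(S_1)+O(\tau/J).\qquad[11]$$

*Their sum is negative.* Let $p$ and $p'$ be the $Q$-masses of the parts of $S$ where $(A,B)=(1,0)$ and $(A,B)=(0,1)$. Both are $1/4+O(\tau)$. Under $Q$, the bits $A$ and $B$ are independent, say with means $\alpha$ and $\beta$. By the Cauchy–Schwarz inequality,

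$$\sqrt p+\sqrt{p'}\le\sqrt{\alpha(1-\beta)}+\sqrt{(1-\alpha)\beta}\le1.$$

Hence

$$Q(S)=\tfrac12(\sqrt p+\sqrt{p'})^2+\tfrac12(\sqrt p-\sqrt{p'})^2\le\tfrac12+O(\tau^2).$$

It follows that $r(S)\le-\tau/10+O(\tau^2)$. By [11], $r(S_1)\le-\tau/30+O(\tau/J)$.

*The shared parameter is wrong.* Since $3P(S_1)=P(S_0)$ and $\sqrt\gamma\le1/J$,

$$\pi g\,(4q_1-1)=3Q(S_1)-Q(S_0)=3r(S_1)-r(S_0)+O(\tau/J)\le-\tau/15+O(\tau/J).$$

For $J$ large, this is at most $-\tau/20$, and $\pi g\le\gamma$. Thus $q_1\le1/4-\tau/(80\gamma)$. As $P(V=1)\ge1/2$, inequality [1] shows that the laws of $(V,Y)$ are at total variation at least

$$\frac{\tau}{160\gamma}=\frac1{160J}\min\big(1,\sqrt{2^a/n}\big).\qquad∎$$

REMARK. — This proof uses only stationarity and $\hat L(Q)\le\hat L(P)$. It therefore covers every local minimum whose criterion is at least as good as that of the true law.

## 6. Comparison between structures

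### 6.1. *Values of $\kappa$*

The chain is $1\to2\to\dots\to a$. In the naive Bayes structure, node 1 is the only parent of every other node.

**Proposition B.** *For naive Bayes, $2^{(a-3)/2}\le\kappa\le2^{a/2}$. For the chain, $(5/4)^{a-1}\le\kappa\le\frac32(5/4)^a$.*

**Proof.** For naive Bayes, give mass $w=2^{-(a-1)/2}$ to the zero vector and spread the rest uniformly on $\{x_1=1\}$. Then $\|Q\|^2\le2w^2$, so $\kappa\ge1/(2w)$. The upper bound is [2].

For the chain, flipping coordinates shows that $\kappa=\max_QQ(0)/\|Q\|^2$. Let $v_k(b)$ be the squared norm of the law of the last $k$ variables, given that the preceding one equals $b$; thus $v_0=1$. Let $p_k$ be the probability that the $k$-th variable from the end is 0 given that its parent is 0. The root is treated as having a parent equal to 0. Then $Q(0)=\prod_kp_k$ and $\|Q\|^2=v_a(0)$, with

$$v_k(0)=p_k^2\,v_{k-1}(0)+(1-p_k)^2\,v_{k-1}(1).$$

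Transitions out of state 1 do not affect $Q(0)$, so it is optimal to choose them to minimize each $v_k(1)$. This gives $1/v_k(1)=1/v_{k-1}(0)+1/v_{k-1}(1)$, which we also take as the definition of $v_a(1)$.

Put $t_k=v_k(1)/v_k(0)$, so that $t_0=1$. The two recursions give

$$\frac{t_{k-1}}{t_k}=(1+t_{k-1})\frac{v_k(0)}{v_{k-1}(0)}=t_{k-1}+\big((1+t_{k-1})p_k-t_{k-1}\big)^2.$$

Thus $0<t_k\le1$. Solving for $p_k$,

$$\frac{Q(0)}{\|Q\|^2}=\prod_{k=1}^a\left(t_k\pm\sqrt{\frac{t_k(1-t_k)}{t_{k-1}}}\right)\le\sqrt{t_a}\prod_{k=1}^a\Big(\sqrt{t_kt_{k-1}}+\sqrt{1-t_k}\Big).$$

The factors of the last product have sum at most $\frac12+\sum_k(t_k+\sqrt{1-t_k})\le\frac12+\frac54a$. By the arithmetic-geometric mean inequality, $\kappa\le e^{2/5}(5/4)^a\le\frac32(5/4)^a$.

For the lower bound, take $p_1=(1+1/\sqrt3)/2$ and $p_k=5/7$ for $k\ge2$. Then $t_k=3/4$ for all $k\ge1$, and all signs are positive. The first factor of the exact product exceeds 1, and the others equal $5/4$. ∎

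### 6.2. *Consequences for the number of examples*

**Corollary C1.** *Fix $d$ and $0<\epsilon<2^{-d}/10$. For large $a$, every structure of in-degree at most $d$ satisfies $n^*(G,\epsilon)>\kappa(G)/3\ge\lambda^a/3$. If it has no v-structure, then*

$$\ln n^*(G,\epsilon)=\ln\kappa(G)+O_{d,\epsilon}(\ln a).$$

**Proof.** We have $R\le a2^d$. Apply theorems 1 and 2, and [2]. ∎

**Corollary C2.** *For $a\ge n_0$ and $0<\epsilon\le c/2$, with the constants of theorem 3, $n^*(G^*,\epsilon)=\Theta(2^a/\epsilon^2)$.*

**Proof.** Apply theorem 3 with $n=\lfloor c^22^a/(2\epsilon^2)\rfloor$, and proposition A. ∎

Together with proposition B, these corollaries give the table of section 2.

## 7. Conclusion

For least-squares parametrization of a correct, fully observed binary network, with error measured in total variation at a small fixed accuracy, we have shown that:

1) every structure of bounded in-degree needs exponentially many examples (theorem 1);

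2) among these, structures without v-structure need $\kappa(G)$ examples up to a polynomial factor (theorem 2), and $\kappa$ is not determined by $R$ and $H$ (proposition B);

3) one v-structure can raise the requirement to that of the complete graph, even for a marginal of two variables (theorem 3).

The $L^2$ guarantees of the method therefore do not extend to macroscopic probabilities at polynomial sample sizes.

Two questions remain open. We do not know the best polynomial factor in theorem 2. We also have no formula for general sparse structures with v-structures, where our bounds leave the interval between $\kappa(G)$ and $2^a$.
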